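# Combining case-control studies for rare diseases: sharp sample size exponents in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many subjects do combined case-control studies need in order to estimate the prevalence $c$ of a rare disease? A cohort needs about $1/c$. Pooling $K$ logistic case-control studies from one population is known to identify $c$, but the existing theory keeps $c$ fixed. In this paper we let $c\to0$. When the unknown covariate distribution happens to be Gaussian, the sample size required with the best $K-1$ companion diseases is shown to be $c^{-\gamma+o(1)}$, where $\gamma$ is explicit and has four phases. Combining beats a cohort in this exponent exactly when the limiting pseudo-$R^2$ of the target disease exceeds $1/6$. For strong predictors $\gamma=(2K-1)^{-2}$, so two studies need only about $c^{-1/9}$ subjects. The exponent is attained by a confidence set that is valid for every covariate distribution. Over all populations, the smallest possible sample size for fixed $K$ is of order $\log^2(1/c)$.

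## 1 Introduction

Let $X\in\mathbb R^d$ have an unknown distribution $F$, and let the binary outcomes $Y_1,\dots,Y_K$ satisfy
$$P(Y_k=1\mid X=x)=\phi_k(x)=\phi(z_k(x)),\qquad z_k(x)=\alpha_k+\beta_k^\top x,\qquad \phi(z)=\frac{e^z}{1+e^z}.\tag{1}$$
The $k$-th case-control study samples $X$ separately given $Y_k=1$ and given $Y_k=0$. On its own it identifies $\beta_k$, but neither $\alpha_k$ nor the prevalence $c_k=P(Y_k=1)$ (Prentice and Pyke, 1979).

Tang, Lin, Dai and Chen (2021) observed that studies of different diseases in one population identify each other's intercepts, and they established the efficiency of the pooled maximum likelihood estimator. Quan, Lin, Chen and Yu (2024) obtained parallel results with an unlabeled sample in place of the second study, and Shi, Liu, Zheng and Yu (2024) with external summary statistics. These are semiparametric biased sampling models; see Vardi (1985), Gill, Vardi and Wellner (1988), Gilbert, Lele and Vardi (1999) and Gilbert (2000). All of this work holds the parameters fixed as the sample grows.

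Case-control sampling is used, however, because the disease is rare, and then the prevalence must be estimated with small *relative* error. Rare-event asymptotics have been developed for prospective data with fixed slopes (Wang, 2020). We know of no such theory for combined studies. In particular, it has not been asked whether they can determine a prevalence from fewer subjects than a cohort needs to see one case.

In this paper we answer that question. We call study 1 the *target* and the others *companions*. With bounded covariates and slopes the answer is negative, and it is also negative when the companions are unrelated to the target (Section 2.1). Suitably related companions can do far better than a cohort. For a Gaussian population we find the exact exponent of the sample size for every $K$ and every strength of the target's predictors (Theorems 1 and 2). We also find the smallest order attainable in any population (Theorem 3).

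Several ideas are borrowed. Reaching a rare region through overlapping samples is the principle of umbrella and bridge sampling (Torrie and Valleau, 1977; Meng and Wong, 1996; Gelman and Meng, 1998). The need for overlap goes back to Vardi (1985), and Kleinberg, Saberi, Tan and Velegkas (2026) study its cost for samples conditioned on known sets. In those settings the sampling weights are known up to constants, whereas ours must be learned. Our estimating equation is a localized form of the one in Bennett (1976). The scaling of the slopes follows the sparse detection literature (Ingster, 1997; Donoho and Jin, 2004).

## 2 Theory and Methods

We write $Fh=\int h\,dF$. A *group* is a pair $g=(k,y)$, with distribution $dF_g=W_g\,dF$, where
$$W_{k1}=\phi_k/c_k,\qquad W_{k0}=(1-\phi_k)/(1-c_k).$$
The data are independent samples $X_{g1},\dots,X_{gn_g}$ from the $2K$ groups. The sizes $n_g$ are prespecified, with total $N\ge1$. Put $c=c_1$ and $L=\log(1/c)$. Limits are taken as $c\to0$, and the model and the sample sizes may depend on $c$.

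### 2.1 Identifiability

Call $c$ *indeterminate* if, for every $\lambda\in(0,1)$, there is another sequence of models (1) such that its target prevalence $c'$ satisfies $c'/c\to\lambda$ and the total variation distance between the two laws of the pooled data tends to zero. No estimator then has vanishing relative error under both sequences.

**Proposition 1.** *For any $F$, $K$ and $d$, each of the following conditions makes $c$ indeterminate, even if all slopes are known.*

*(a) $N\,F(\phi_1^3)/c\to0$.*

*(b) $N\max_{k\ge2,\,y}F_{ky}(\phi_1^2)\to0$.*

*(c) There are sets $A$ with $F_{11}(A)\to1$, $F_{10}(A)\to0$ and $N\max_g\min\{F_g(A),F_g(A^c)\}\to0$.*

*In (a), $F$ may also be known.*

Part (a) says that the target's cases must reveal the bending of the logistic curve. Part (b) says that some companion must reach the region where it bends. Part (c) says that the samples must connect the target's cases to its controls.

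**Remark 1.** If $X$ and $\beta_1$ are bounded, then $\phi_1=O(c)$. By (a), at least order $c^{-2}$ subjects are needed, however many studies are combined. If each companion outcome is independent of $\beta_1^\top X$, then $F_{ky}(\phi_1^2)\le c$. By (b), at least order $1/c$ subjects are needed. This covers unlabeled subjects, which correspond to $\beta_k=0$, when they are counted in $N$.

**Remark 2.** Any gain over a cohort depends on the link function. If the link is unrestricted, replace $\phi_1$ by $\lambda\phi_1$. Only the target's controls change, and by at most $c$ in total variation, so order $1/c$ subjects are again necessary. Hastie and Fithian (2013) make a related warning for presence-only data.

### 2.2 The Local Estimating Equations

Take equal group sizes $n=N/(2K)$. For groups $g\ne g'$ and a set $Q$, define
$$S_{gg'}(Q)=\sum_{i=1}^n 1\{X_{gi}\in Q\}\,\frac{W_{g'}}{W_g+W_{g'}}(X_{gi}).\tag{2}$$
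Whatever $F$ may be, $S_{gg'}(Q)$ and $S_{g'g}(Q)$ have the same mean
$$\mu_{gg'}(Q)=n\int_Q\frac{W_gW_{g'}}{W_g+W_{g'}}\,dF.\tag{3}$$
Equating the two sums therefore gives an unbiased equation for $(\alpha_k,\beta_k,c_k)_{k\le K}$ that does not involve $F$.

### 2.3 A Test Inversion Algorithm

A *candidate* is any $(\tilde\alpha_k,\tilde\beta_k,\tilde c_k)_{k\le K}$ with $|\tilde\beta_k|\le\log N$ and $0<\tilde c_k<1$. A tilde marks a quantity computed from the candidate.

*Step 1.* Put $\Delta=\exp(-\sqrt{\log N})$. Let $\mathcal Q$ consist of the lattice cubes of side $\Delta$ that meet $[-\log N,\log N]^d$.

*Step 2.* Accept a candidate if, for all $g\neq g'$ and all $Q\in\mathcal Q$,
$$\big|\tilde S_{gg'}(Q)^{1/2}-\tilde S_{g'g}(Q)^{1/2}\big|\le4\sqrt{\log N}.$$

*Step 3.* Report the set $\mathcal C$ of the values $(\tilde\alpha_1,\tilde c_1)$ of accepted candidates.

**Proposition 2.** *For every $F$ and every model (1) with $\max_k|\beta_k|\le\log N$,*
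$$P\{(\alpha_1,c_1)\in\mathcal C\}\ge1-8K^2|\mathcal Q|N^{-2}.$$

For fixed $K$ and $d$ we have $|\mathcal Q|=N^{o(1)}$, so the coverage tends to one uniformly.

### 2.4 Asymptotic properties

Theorems 1 and 2 use the following conditions.

- (C1) $K\ge2$ and $d\ge1$ are fixed, and $F=N(0,I_d)$.
- (C2) $|\beta_1|^2/(2L)\to\rho\in(0,\infty)$.

Condition (C1) describes the true population. The analyst does not know it, and the algorithm does not use it. In (C2), $\min(\rho,1)$ is the limit of McFadden's pseudo-$R^2$, the fraction of the entropy of $Y_1$ explained by $X$ (see S2). Define
$$\gamma_K(\rho)=\begin{cases}
2-6\rho, & 0<\rho\le 1/5,\\[3pt]
\dfrac{(1-\rho)^2}{4\rho}, & 1/5\le\rho\le1-1/K,\\[9pt]
\dfrac{(1+\rho)^2}{4\rho\,(2K-1)^2}, & 1-1/K\le\rho\le1,\\[9pt]
\dfrac1{(2K-1)^2}, & \rho\ge1.
\end{cases}\tag{4}$$

**Theorem 1 (Lower bound).** *Assume (C1)–(C2), and let $N\le c^{-\gamma}$ with $\gamma<\gamma_K(\rho)$. For every choice of the companion parameters and of the group sizes, $c$ is indeterminate, even if all slopes are known.*

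**Theorem 2 (Attainment).** *Assume (C1)–(C2), and let $N=c^{-\gamma+o(1)}$ with $\gamma>\gamma_K(\rho)$. There are companion parameters for which, with equal group sizes, $\mathcal C$ is nonempty with probability tending to one and*
$$\sup_{(\tilde\alpha_1,\tilde c_1)\in\mathcal C}\big\{|\tilde c_1/c-1|+|\tilde\alpha_1-\alpha_1|\big\}\to0\quad\text{in probability.}$$

**Theorem 3 (The limit over all populations).**

*(a) For any $F$, $d$, $K$, companions and group sizes, $c$ is indeterminate if $N\log^2(2K)/L^2\to0$.*

*(b) Let $d=1$ and $K=2$, and fix $\beta>0$ and $a_1\ne a_2$. Let $F$ give the points $0,1,T,T+1$ masses proportional to $1,1,e^{-\beta T},e^{-\beta T}$, where $T\to\infty$, and let $z_k(x)=a_k+\beta(x-T)$. With equal group sizes and $N/L^2\to\infty$, an explicit estimator that uses only the data and the support of $F$ satisfies $\hat c/c\to1$ in probability.*

**Remark 3.** We have $\gamma_K(\rho)<1$ exactly when $\rho>1/6$, for every $K\ge2$. For $\rho\le1-1/K$ the lower bound holds with $F$ known, so $K-1$ good companions are as useful, in exponent, as knowledge of the whole population.

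**Remark 4.** The factor $2K-1$ has a simple origin. Measure the risk score $\beta_1^\top X$ in units of $\sqrt{2L}$ standard deviations. A sample of size $c^{-\gamma}$ from any group sees a window of half-width at most $\sqrt\gamma$. Controls reach out to $\sqrt\gamma$, and each companion can extend the reach by $2\sqrt\gamma$. For strong predictors, the resulting ladder must arrive at the score where the target's risk equals $1/2$.

## 3 Numerical illustration

Table 1 evaluates (4). A cohort has exponent $1$ in every column.

**Table 1.** The exponent $\gamma_K(\rho)$.

| | $\rho=1/10$ | $1/6$ | $1/3$ | $1/2$ | $3/4$ | $\ge1$ |
|---|---|---|---|---|---|---|
| $K=2$ | $7/5$ | $1$ | $1/3$ | $1/8$ | $49/432$ | $1/9$ |
| $K=3$ | $7/5$ | $1$ | $1/3$ | $1/8$ | $49/1200$ | $1/25$ |
| $K=4$ | $7/5$ | $1$ | $1/3$ | $1/8$ | $1/48$ | $1/49$ |

A third study improves the exponent only when $\rho>1/2$, and a fourth only when $\rho>2/3$.

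These are asymptotic statements, and the factors $c^{o(1)}$ may be large at realistic prevalences. The count $N$ excludes the cost of locating cases. Theorem 2 shows what the best companions achieve, and a given population need not offer them. We do not claim that $\mathcal C$ is fast to compute, or that the maximum likelihood estimator attains (4).

## Supplementary material

### S1 Proof of Proposition 1

Each alternative below has group distributions $dF_g'\propto\psi_g\,dF_g$. The $\chi^2$ divergence between the laws of the pooled data is
$$\prod_g\big\{1+\mathrm{Var}_{F_g}(\psi_g)/(F_g\psi_g)^2\big\}^{n_g}-1.$$
The total variation distance therefore tends to zero if
$$\liminf\ \min_gF_g\psi_g>0\quad\text{and}\quad N\max_g\mathrm{Var}_{F_g}(\psi_g)\to0.\tag{5}$$
Put $w=1-(1-\lambda)\phi_1\in[\lambda,1]$. Adding $\log\lambda$ to $\alpha_1$ turns $\phi_1$ into $\lambda\phi_1/w$ and $1-\phi_1$ into $(1-\phi_1)/w$.

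(a) Make this change and keep $F$. The companions are unchanged. Both target groups have $\psi=1/w$, and $0\le\psi-1\le\phi_1/\lambda$. Since $dF_{11}/dF_{10}$ increases with $\phi_1$,
$$F_{10}(\phi_1^2)\le F_{11}(\phi_1^2)=F(\phi_1^3)/c.$$
Hence (5) holds, and $c'/c=\lambda F_{11}\psi\to\lambda$.

(b) Make the same change and take $dF'\propto w\,dF$. Both target groups are unchanged, and the odds of the target disease are multiplied by $\lambda$. Each companion group has $\psi_g=w$, with variance at most $F_g(\phi_1^2)$.

(c) Keep all parameters and take $dF'\propto\psi\,dF$ with $\psi=\lambda1_A+1_{A^c}$. Then $\psi_g=\psi$ has variance at most $\min\{F_g(A),F_g(A^c)\}$. The odds are multiplied by $F_{11}\psi/F_{10}\psi\to\lambda$. ∎

### S2 Gaussian scaling

Put
$$\ell=\sqrt{2L},\quad b=\sqrt\rho,\quad \bar b=\min(b,1),\quad e=\beta_1/|\beta_1|,\quad U=e^\top X/\ell.$$
The density of $U$ is $\sqrt{L/\pi}\,c^{u^2}$. Say that study $k$ has *slope* $m>0$ and *threshold* $t$ if $z_k(X)=2Lm(U-t)$.

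We have $\frac12e^{\min(z,0)}\le\phi(z)\le e^{\min(z,0)}$. Laplace's method thus gives $F(\phi_k^j)=c^{\Lambda(jm,t)+o(1)}$, locally uniformly in $(m,t)$, where
$$\Lambda(m,t)=\min_u\{u^2+2m(t-u)_+\}=\begin{cases}2mt-m^2,&m\le t,\\ t^2,&0\le t\le m.\end{cases}$$
The target has slope $b_c\to b$ and some threshold $\tau_c$. Prevalence decreases with the threshold, so $\tau_c$ converges to the solution of $\Lambda(b,\tau)=1$, namely
$$\tau=(1+\bar b^2)/(2\bar b).$$

Suppose $t>0$ and $u_c\to u$. Uniformly on $|x-\ell u_ce|\le1$, the Lebesgue density of $F_g$ is $c^{I_g(u)+o(1)}$, where
$$I_{k1}(u)=u^2+2m(t-u)_+-\Lambda(m,t),\qquad I_{k0}(u)=u^2+2m(u-t)_+.\tag{6}$$
For the target we use $(m,t)=(b,\tau)$. If $m\le t$ and $u\le t$, then $I_{k1}(u)=(u-m)^2$.

The function $I_{11}$ vanishes only at $\bar b$, so $U\to\bar b$ in $F_{11}$-probability. Also $I_{11}(\tau)=\tau^2-1=(\tau-\bar b)^2$. For $\rho\ge1/5$, formula (4) reads
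$$\gamma_K(\rho)=\max\{\tau-\bar b,\ \tau/(2K-1)\}^2,\tag{7}$$
and the second term attains the maximum exactly when $\rho\ge1-1/K$.

We use one cited result, which is the Bakry–Émery criterion combined with Herbst's argument (Ledoux, 2001, Chapter 5). If a density on $\mathbb R^d$ is $e^{-|x|^2/2}$ times a smooth positive log-concave function, then every 1-Lipschitz $h$ satisfies $Ee^{v(h-Eh)}\le e^{v^2/2}$ for all real $v$.

Every $W_g$ is log-concave, whatever its parameters. With $\bar u_g=F_gU$, it follows that for $v\in\mathbb R$ and $r>0$,
$$F_g\,e^{v(U-\bar u_g)}\le e^{v^2/(4L)},\qquad F_g\{\pm(U-\bar u_g)\ge r\}\le c^{r^2}.\tag{8}$$
In particular, $\bar u_{11}\to\bar b$.

Finally, the entropy of $Y_1$ is asymptotic to $cL$. Its conditional entropy given $X$ is $cF_{11}(-\log\phi_1)+O(c)$. By (8), $F_{11}(-\log\phi_1)/L\to2b(\tau-\bar b)=1-\bar b^2$. This gives the pseudo-$R^2$ stated in Section 2.4.

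### S3 Proof of Theorem 1

We have $F(\phi_1^3)/c=c^{\Lambda(3b,\tau)-1+o(1)}$. The exponent is $2-6\rho$ if $3b\le\tau$, that is, if $\rho\le1/5$. Otherwise it is $(\tau-\bar b)^2$. Proposition 1(a) therefore settles the case $\rho\le1-1/K$.

Let $\rho\ge1-1/K$. We may assume $\gamma>0$. Fix $s$ with $\sqrt\gamma<s<\tau/(2K-1)$. By (7),
$$\tau-s>(2K-2)s,\qquad\bar b>(2K-2)s.\tag{9}$$
In each study designate as *major* one group whose population share is at least $1/2$, and call the other group *minor*. A major group has $W_g\le2$, so $|\bar u_g|\le2F|U|\to0$. The target's controls are major. For each small $c$ one of the following two cases occurs, and the bounds below are uniform in the companions.

*Case 1: every companion group has $\bar u_g\le\tau-s$.* By (9), $s/b_c\le2$, so $\phi_1^2\le\exp(sz_1/b_c)$. For a companion group, (8) gives
$$F_g(\phi_1^2)\le F_g\,e^{2Ls(U-\tau_c)}\le e^{2Ls(\bar u_g-\tau_c)+Ls^2}\le c^{s^2+o(1)}.$$
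Since $s^2>\gamma$, the alternative of Proposition 1(b) applies.

*Case 2: some companion group has $\bar u_g>\tau-s$.* This group is minor, and $K-2$ minor companion groups remain. Their $K-2$ open intervals $(\bar u_g-s,\bar u_g+s)$ cannot cover the closed interval $[s,(2K-3)s]$, which has length $2(K-2)s$. Choose an uncovered point $u^*$ of that interval.

By (9), $u^*$ lies at least $s-o(1)$ below the mean of the group first chosen and the mean of the target's cases. It lies at least $s-o(1)$ above the mean of every major group. For $A=\{U>u^*\}$, (8) now gives
$$\max_g\min\{F_g(A),F_g(A^c)\}\le c^{s^2+o(1)},\qquad F_{11}(A)\to1,\qquad F_{10}(A)\to0.$$
The alternative of Proposition 1(c) applies. ∎

### S4 Proof of Proposition 2 and two lemmas

Each sum (2) has independent terms in $[0,1]$. Bernstein's inequality for the upper tail and Chernoff's inequality for the lower tail give
$$|S_{gg'}(Q)^{1/2}-\mu_{gg'}(Q)^{1/2}|\le2\sqrt{\log N}\tag{10}$$
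with probability at least $1-2N^{-2}$. Let $E$ be the event that (10) holds for all $g\ne g'$ and all $Q\in\mathcal Q$. On $E$ the true parameter is accepted, and a union bound proves Proposition 2. ∎

From now on we work on $E$, with true slopes at most $\log N$, and consider any accepted candidate. Put $D_g=\log(\tilde W_g/W_g)$.

**Lemma 1.** *There is an absolute constant $C$ such that the following holds for large $N$. If $Q\in\mathcal Q$ and $\mu=\mu_{gg'}(Q)\ge C^2\log N$, then $H=D_{g'}-D_g$ satisfies $|H(x)|\le C\sqrt{\log N/\mu}$ at some $x\in Q$.*

*Proof.* Put $\eta=C\sqrt{\log N/\mu}\le1$, with $C\ge4$. If the claim fails, then by continuity $H>\eta$ throughout $Q$, after exchanging $g$ and $g'$ if necessary.

Let $\pi=W_{g'}/(W_g+W_{g'})$, so that $H=\operatorname{logit}\tilde\pi-\operatorname{logit}\pi$. Then $\tilde S_{gg'}\ge S_{gg'}$ and $\tilde S_{g'g}\le S_{g'g}$. The oscillation of $\operatorname{logit}\pi$ on $Q$ is at most $2\sqrt d\,\Delta\log N\to0$. Hence at least one of the following holds.

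- $\pi\le2/3$ throughout $Q$, and then $\tilde S_{gg'}\ge(1+\eta/9)S_{gg'}$.
- $\pi\ge1/3$ throughout $Q$, and then $\tilde S_{g'g}\le S_{g'g}/(1+\eta/3)$.

By (10), both true sums are at least $\mu/4$. In either case, for an absolute constant $C_0>0$,
$$\tilde S_{gg'}^{1/2}-\tilde S_{g'g}^{1/2}\ge C_0\eta\sqrt\mu-4\sqrt{\log N}.$$
This contradicts acceptance if $C>8/C_0$. ∎

Now assume the setting of Theorem 2, with each companion having a fixed positive slope and threshold. Call a quantity *negligible* if it is $O(L^{-r})$ for every $r$, uniformly over $E$ and over accepted candidates. Write $\varepsilon$ for a negligible quantity that may change from line to line, and $A\doteq B$ when $A-B$ is negligible. Roots of negligible quantities are negligible, and so are their products with powers of $L$. The mesh $\Delta$ is negligible and also equals $c^{o(1)}$.

We regard functions of $x$ as functions of $u$ along the axis $x=\ell ue$.

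**Lemma 2.** *Let $g$ and $g'$ belong to studies $k$ and $k'$. Let $u_c\to u$, and suppose $I=\max\{I_g(u),I_{g'}(u)\}<\gamma$. Fix $0\le\nu<(\gamma-I)/2$, and put*
$$a=c^\nu+\sum_{j\in\{k,k'\}}\{\phi_j(u_c)+\tilde\phi_j(u_c)\}.$$
*Then the derivatives of $D_{g'}-D_g$ of orders $0,1,2,3$ at $u_c$ are at most $\varepsilon a$ in absolute value.*

*Proof.* Put $x_0=\ell u_ce$ and $G(v)=(D_{g'}-D_g)(x_0+v/\log N)$ for $v\in\mathbb R^d$ with $|v|\le2$. Up to a constant, $G$ is a signed sum of four functions $\log\phi(\pm z)$, each with $|\nabla_vz|\le1$.

For $2\le j\le4$ we have $|(\log\phi)^{(j)}(\pm z)|\le C\phi(z)$. Each $\phi(z)$ stays within a factor $e^2$ of its value at $v=0$. So all derivatives of $G$ of orders 2 to 4 are $O(a)$. With $M=\sup_{|v|\le1}|G|$, Taylor's formula then gives $\sup_{|v|\le2}|\nabla G|=O(M+a)$.

Since $|x_0|=O(\sqrt L)$, every lattice cube within distance $1/2$ of $x_0$ belongs to $\mathcal Q$. By (3) and (6), each such cube has $\mu\ge c^{I-\gamma+o(1)}$. By Lemma 1 it contains a point where $|D_{g'}-D_g|\le c^{(\gamma-I)/2+o(1)}\le\varepsilon a$. Therefore
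$$M\le\varepsilon a+O(\Delta\log N)(M+a),$$
which gives $M\le\varepsilon a$.

Finite differences with step $r\le1$ bound the $j$-th derivative of $G$ at $0$ in direction $e$ by $O(Mr^{-j}+ar^{4-j})$ for $j\le3$. Take $r=\varepsilon^{1/4}$. Returning to the variable $u$ costs only powers of $L$. ∎

### S5 Proof of Theorem 2

Say that two groups *share* a point if both their rate functions (6) are below $\gamma$ there. By Lemma 2 with $\nu=0$, their functions $D_g$ then agree at that point up to negligible errors, together with three derivatives.

Let $\sigma_k=dz_k/du$, which is of order $L$. Its candidate value $\tilde\sigma_k$ is $O(L^{3/2})$. Define
$$p_k=(\log\phi_k)'=\sigma_k(1-\phi_k),\qquad q_k=-(\log\phi_k)''=\sigma_k^2\phi_k(1-\phi_k).$$
Note that $\sigma_k=p_k+q_k/p_k$. We use three facts.

**(i)** *If $(k,0)$ and $(k,1)$ share a point, then $\tilde\sigma_k\doteq\sigma_k$.*

Indeed, $D_{k1}'-D_{k0}'=\tilde\sigma_k-\sigma_k$.

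**(ii)** *Suppose that $\tilde\sigma_k\doteq\sigma_k$, that $(k,1)$ and $(l,1)$ share the threshold $t_k$, and that $|t_l-t_k|$ is bounded away from zero. Then $\tilde z_k\doteq z_k$ on bounded sets of $u$.*

At $t_k$, second derivatives give $\tilde q_k-\tilde q_l\doteq q_k-q_l\doteq\sigma_k^2/4$. On the other hand,
$$\tilde q_l\ge0,\qquad\tilde q_k=\tfrac14\tilde\sigma_k^2\{1-\tanh^2(\tilde z_k/2)\}.$$
This forces $\tilde z_k(t_k)\doteq0=z_k(t_k)$, and the slopes already agree.

**(iii)** *If moreover $t_l>t_k$, then $\tilde\sigma_l\doteq\sigma_l$.*

By (ii), $\tilde p_k\doteq p_k$ and $\tilde q_k\doteq q_k$ at $t_k$. Sharing then gives $\tilde p_l\doteq p_l$ and $\tilde q_l\doteq q_l$ there. Since $p_l\ge\sigma_l/2$ at $t_k$, the identity $\sigma_l=p_l+q_l/p_l$ and its candidate version prove the claim.

*The case $\rho\ge1/5$.* Fix $\delta$ slightly below $\tau/(2K-1)$. For $2\le k\le K$, give study $k$ slope $(2k-2)\delta$ and threshold $t_k=(2k-1)\delta$. By (6) and (7), the following points are shared.

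- The point $\delta$ is shared by $(1,0)$, $(2,0)$ and $(2,1)$, all with rate $\delta^2$.
- For $2\le k<K$, the point $t_k$ is shared by $(k,1)$ and $(k+1,1)$, both with rate $\delta^2$.
- The points $t_K$ and $\tau_c$ are shared by $(K,1)$ and $(1,1)$. Indeed, as $\delta\uparrow\tau/(2K-1)$, their rates at both points tend to $\tau^2/(2K-1)^2$ and $(\tau-\bar b)^2$ respectively.

Fact (i) gives $\tilde\sigma_2\doteq\sigma_2$. Apply (ii) and (iii) successively to the pairs $(k,l)=(2,3),\dots,(K-1,K),(K,1)$. Then apply (ii) to $(k,l)=(1,K)$. We obtain $\tilde z_k\doteq z_k$ for every $k$, and in particular $\tilde\alpha_1\doteq\alpha_1$.

It follows that, on bounded sets of $u$,
$$D_{k1}\doteq\log(c_k/\tilde c_k),\qquad D_{10}\doteq\log\{(1-c)/(1-\tilde c_1)\}.$$
The shared points give $D_{10}\doteq D_{21}\doteq\dots\doteq D_{K1}\doteq D_{11}$. Hence $\operatorname{logit}\tilde c_1\doteq\operatorname{logit}c$.

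*The case $\rho<1/5$.* Give every companion slope $3b$ and threshold $\tau$. Only study 2 will be used. The two groups of study 1 share $b/2$, and those of study 2 share $3b/2$, because $9\rho/4<4/5<\gamma$. By (i), $\tilde\sigma_k\doteq\sigma_k$ for $k=1,2$.

We now work at $u=3b<\tau$, where
$$I_{11}=4\rho,\qquad I_{21}=0,\qquad\phi_1=c^{1-5\rho+o(1)},\qquad\phi_2\le\phi_1.$$
Since $\gamma>2-6\rho$, Lemma 2 applies to $(1,1)$ and $(2,1)$ with some $\nu>1-5\rho$. Thus $a\le3\phi_1+\tilde\phi_1+\tilde\phi_2$.

The first derivative gives $y:=\sigma_1\tilde\phi_1\doteq\sigma_2\tilde\phi_2$. The second gives
$$0\doteq\tilde q_1-\tilde q_2\doteq(\sigma_1y-y^2)-(\sigma_2y-y^2)=(\sigma_1-\sigma_2)y.$$
As $\sigma_2/\sigma_1\to3$, both $\tilde\phi_1$ and $\tilde\phi_2$ are negligible. Consequently
$$\tilde q_k=\sigma_k^2\tilde\phi_k+O(\varepsilon a),\qquad\tilde q_k'=\tilde\sigma_k(1-2\tilde\phi_k)\tilde q_k=\sigma_k^3\tilde\phi_k+O(\varepsilon a),$$
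and likewise without tildes. The second and third derivatives in Lemma 2 now yield
$$\sigma_1^j(\tilde\phi_1-\phi_1)-\sigma_2^j(\tilde\phi_2-\phi_2)=O(\varepsilon a),\qquad j=2,3.$$
Solving these two equations gives $|\tilde\phi_k-\phi_k|\le\varepsilon a$ for $k=1,2$. Then $a\le5\phi_1+2\varepsilon a$, so $\tilde\phi_1/\phi_1\doteq1$.

Hence $\tilde z_1\doteq z_1$ at $3b$, and therefore on bounded sets. Finally, $D_{10}\doteq D_{11}$ at $b/2$ gives $\operatorname{logit}\tilde c_1\doteq\operatorname{logit}c$.

In both cases $|\log(\tilde c_1/c)|\le|\operatorname{logit}\tilde c_1-\operatorname{logit}c|$, and $P(E)\to1$. This completes the proof. ∎

### S6 Proof of Theorem 3

(a) Put $\kappa=\log(1/\lambda)/L$ and $R=\max_gW_g\ge1$. Replace every $z_k$ by $(1+\kappa)z_k$, and take $dF'\propto R^{-\kappa}dF$. We have
$$\phi((1+\kappa)z)=\xi(z)\phi(z)^{1+\kappa},\qquad 1\le\xi\le2^\kappa.$$
The new group distributions therefore have
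$$\psi_g=\xi(\pm z_k)\,e^{-\kappa V_g},\qquad V_g=\log(R/W_g)\ge0,$$
with the plus sign for cases and the minus sign for controls. For $\kappa\le1$ this gives $|\psi_g-1|\le\kappa(1+V_g)$. Moreover,
$$F_g(V_g>v)=\int_{\{W_g<Re^{-v}\}}W_g\,dF\le e^{-v}FR\le2Ke^{-v}.$$
Thus $F_g(\psi_g-1)^2\le C\kappa^2\log^2(2K)$. It follows that (5) holds and that $F_g\psi_g\to1$. The new odds of the target disease are
$$\Big(\frac c{1-c}\Big)^{1+\kappa}\frac{F_{11}\psi_{11}}{F_{10}\psi_{10}},$$
and $c^\kappa=\lambda$. Hence $c'/c\to\lambda$.

(b) Here $c_1\asymp c_2\asymp e^{-\beta T}$, so $T\asymp L$. Let $f_{ky}$ be the probability mass function of $F_{ky}$. Each $f_{k1}$ has a positive limit at all four points. Each $f_{k0}$ has a positive limit at $0$ and $1$, and is of order $c$ at $T$ and $T+1$.

Estimate $f_{k1}$ everywhere, and $f_{k0}$ at $0$ and $1$, by sample frequencies. The ratio $r_k=f_{k0}/f_{k1}$ is log-linear in $x$. For $x\in\{T,T+1\}$, set
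$$\hat f_{k0}(x)=\hat f_{k1}(x)\,\hat r_k(0)\{\hat r_k(1)/\hat r_k(0)\}^{x}.$$
Then $\log\{\hat f_{k0}(x)/f_{k0}(x)\}=O_P(T/\sqrt N)=o_P(1)$.

Both studies come from the same population, so
$$c_1(f_{11}-f_{10})(x)-c_2(f_{21}-f_{20})(x)=(f_{20}-f_{10})(x),\qquad x=T,\,T+1.$$
Let $(\hat c_1,\hat c_2)$ solve the estimated version of these two equations, and put $\hat c=\hat c_1$. The coefficient matrix converges. Its limiting determinant is a nonzero multiple of
$$\phi(a_1)\phi(a_2+\beta)-\phi(a_1+\beta)\phi(a_2),$$
which is nonzero because $\log\phi$ is strictly concave. The matrix is estimated with error $o_P(1)$. The right-hand side is $O(c)$ and is estimated with error $o_P(c)$. Hence $\hat c-c=o_P(c)$. ∎

## References

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22, 245–268.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

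Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* 13, 163–185.

Gilbert, P. B. (2000). Large sample theory of maximum likelihood estimates in semiparametric biased sampling models. *Ann. Statist.* 28, 151–194.

Gilbert, P. B., Lele, S. R. and Vardi, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. *Biometrika* 86, 27–43.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* 16, 1069–1112.

Hastie, T. and Fithian, W. (2013). Inference from presence-only data; the ongoing controversy. *Ecography* 36, 864–867.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

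Kleinberg, J., Saberi, A., Tan, X. and Velegkas, G. (2026). Learning distributions from multiple data providers. arXiv:2607.24732.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* 6, 831–860.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66, 403–411.

Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

Shi, H., Liu, X., Zheng, M. and Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

Tang, W., Lin, Y., Dai, L. and Chen, K. (2021). Combining case-control studies for identifiability and efficiency improvement in logistic regression. arXiv:2106.00939.

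Torrie, G. M. and Valleau, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* 23, 187–199.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* 13, 178–203.

Wang, H. (2020). Logistic regression for massive data with rare events. arXiv:2006.00683.
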